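# When Copying Is Optimal: A Birthday Law for Few-shot Data Generation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators trained on a few target-domain data tend to copy them, and recent methods for *few-shot hypothesis adaptation* (FHA) try to make the generated data more independent. We ask how much independence is attainable. A generator sees $n$ data and draws $k$ outputs with independent noise. Its error is the worst-case total variation distance between this batch and $k$ real data. Resampling the training set has error at most the birthday collision probability.

We prove that this value is asymptotically minimax, uniformly in $k$, in two settings. The first is product distributions in dimension $d\gg n$ whose coordinates range over any connected family with more than one member. The second is $s$-Hölder densities on the $D$-dimensional torus with $s<D/4$. The dimension condition is sharp for Gaussian means. For $s>D/4$, the largest attainable batch has order $n^{4s/(4s+D)}$.

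For product distributions over a finite alphabet, we obtain a dichotomy as $d\to\infty$. If the coordinate family is infinite, copying is optimal. If it is finite, an explicit generator produces batches of size proportional to $n$ with exponentially small error.

## 1. Introduction

When a target domain offers only a few data, a natural remedy is to generate more. In FHA, the learner has a source classifier and a few labeled target data, and it trains a generator to supply unlabeled data (Chi et al., 2021). Dong et al. (2023) observed that such a generator nearly copies its training set. They proved a semi-supervised guarantee for unlabeled data that have the target marginal and a log-coefficient of dependency below $1/2$. They then penalized dependency with the *Hilbert–Schmidt independence criterion* (HSIC).

However, their analysis leaves open whether such data can be generated at all. Copying could be a defect of training, or it could be the best possible use of a few data. The usual information-theoretic arguments do not separate these explanations. Copying becomes visible in batches of size about $\sqrt n$, and a real batch of that size carries far less information than the training set.

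In this paper, we determine the best error of generators that draw their outputs with independent noise. The benchmark is the *copying generator*, which samples the training set with replacement. Its error on a batch of size $k$ is at most

$$\beta(n,k)=1-\prod_{j=0}^{k-1}\Big(1-\frac jn\Big)_+ .$$

We show that no generator asymptotically improves on $\beta(n,k)$ for high-dimensional products over a connected coordinate family, or for Hölder densities with $s<D/4$. The second case includes Lipschitz densities in dimension five, although these can be estimated consistently. Table 1 also shows where copying stops being optimal.

**Table 1.** Summary of the results.

| Target family | Regime | Best generator |
|---|---|---|
| Products, coordinate family with arbitrarily close members | $n$ fixed, $d\to\infty$ | Error $\beta(n,k)-o(1)$ |
| Products, nontrivial connected coordinate family | $d/n\to\infty$ | Error $\beta(n,k)-o(1)$ |
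| Gaussian means | $n\to\infty$, $d=O(n)$ | Strictly better than $\beta(n,k)$ at $k\approx\sqrt n$ |
| Hölder densities, $s<D/4$ | $n\to\infty$ | Error $\beta(n,k)-o(1)$ |
| Hölder densities, $s\ge D/4$ | $n\to\infty$ | Critical batch size of order $n^{4s/(4s+D)}$ |
| Products, finite coordinate family on a finite alphabet | $n$ large, any $d$ | Error at most $e^{-cn}$ for $k\le cn$ |

The lower bounds share one mechanism. To resemble the target domain, the outputs must lean toward a common direction determined by the training set. To resemble independent data, they must be nearly orthogonal. Their remaining components must therefore repel each other. An inequality of Motzkin–Straus type bounds the probability that independent draws repel in this way, and the bound matches the birthday probability.

The same geometry addresses the premise of Dong et al. (2023). In the setting of the first row, no algorithm produces even $n+1$ data with the target marginal and a bounded log-coefficient for every target. This holds even if the algorithm coordinates its outputs.

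## 2. Preliminary and Related Works

**Problem Setting.** Let $\mathcal P$ be a family of candidate target distributions on a standard Borel space $\mathcal X$. A *generator* maps training data $X=(X_1,\dots,X_n)\sim P^{\otimes n}$ and an independent random seed to a distribution $\nu$ on $\mathcal X$. Given the data and the seed, its outputs $Y_1,Y_2,\dots$ are i.i.d. from $\nu$. This covers every trained network that is fed independent noise.

The generator may depend on $\mathcal P$, $n$, $k$ and any fixed source hypothesis. Labels with a known conditional distribution can be simulated from the seed, so our lower bounds also hold when such labels are supplied.

**Problem 1 (Few-shot generation).** Determine

$$\varepsilon(\mathcal P,n,k)=\inf_{\text{generators}}\ \sup_{P\in\mathcal P}\ \mathrm{TV}\big(\mathrm{Law}(Y_1,\dots,Y_k),\,P^{\otimes k}\big),$$

where the law includes the randomness of the training data.

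This error measures fidelity and diversity together. It is nondecreasing in $k$ and in $\mathcal P$. The copying generator returns an exactly i.i.d. batch conditionally on its $k$ indices being distinct, so $\varepsilon\le\beta$. We measure the possible gain over this bound by

$$\Gamma(\mathcal P,n)=\sup_{k\ge1}\big[\beta(n,k)-\varepsilon(\mathcal P,n,k)\big]\ge0 .$$

Recall that $\sup_k|\beta(n,k)-(1-e^{-k^2/2n})|\to0$ as $n\to\infty$.

**Sample Amplification.** The closest statistical problem is to turn $n$ data into more than $n$ data that look i.i.d. (Axelrod et al., 2020; 2024; Bansal et al., 2026). For Gaussian means, the number of additional data has order $n/\sqrt d$. An amplifier may coordinate its outputs, so it has zero error whenever $k\le n$. Amplification lower bounds therefore give nothing in the range $k\asymp\sqrt n$ studied here.

**Resampling and Memorization.** The quantity $\beta(n,k)$ is the distance between sampling with and without replacement (Freedman, 1977). It gives the sharp finite de Finetti bound on unrestricted spaces (Diaconis and Freedman, 1980), and smaller bounds hold on small alphabets (Stam, 1978). Our lower bounds allow arbitrary generators that exploit a parametric or smooth model. Arora et al. (2018) used the birthday paradox as an empirical test of diversity. Feldman (2020) showed that memorization can be necessary for classification.

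**Sources of the Techniques.** Lemma 1 adapts the Lagrangian argument of Motzkin and Straus (1965), and its second part is the weighted form of a theorem of Zykov (1949). Correlating an output with the training set is familiar from tracing attacks (Dwork et al., 2015). The threshold $s=D/4$ and the exponent $4s/(4s+D)$ also occur in quadratic functional estimation (Bickel and Ritov, 1988). We use the bump priors and second-moment calculation of nonparametric testing (Ingster, 1987). Algorithm 1 combines linear hashing (Joffe, 1974) with correction by a small mixture, an idea used for limited independence by Alon et al. (2003).

## 3. Theoretical Analysis Regarding the Limits of Data Diversity

We first give a lower bound for arbitrary families and then apply it to two standard models.

**Diversity Certificate.** The bound requires features in which real data are nearly orthogonal but still correlate with the unknown parameter.

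**Definition 1 (Certificate).** Let $\theta$ have a finitely supported prior, with every $P_\theta\in\mathcal P$. Given $\theta$, let $X_1,\dots,X_n,Z,Z'$ be i.i.d. from $P_\theta$. Let $N\ge1$ and $0<\eta<1$.

An *$(N,\eta)$-certificate* consists of such a prior, a number $a\in[N^{-1/2},1]$, a measurable map $v:\mathcal X\to\mathbb R^d$ with $|v|^2\le a$, and vectors $w_\theta\in\mathbb R^d$. For all $\theta$ in a set of prior mass at least $1-\eta$, we require:

- **(C1)** $|\mathbb E_\theta v(Z)|^2\le\eta/N$ and $\mathbb E_\theta\langle v(Z),v(Z')\rangle^2\le\eta/N$.
- **(C2)** $\mathbb E_\theta\langle v(Z),w_\theta\rangle\ge1-\eta$ and $\mathbb E_\theta\langle v(Z),w_\theta\rangle^2\le\eta\sqrt N$.

With $g=\mathbb E[w_\theta\mid X]$, we also require:

- **(C3)** $\mathrm{Cov}(w_\theta\mid X)\preceq(\eta\sqrt N/a)\,I$ almost surely.
- **(C4)** $\Pr\big(|g|^2>(1+\eta)N\big)\le\eta$.

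**Theorem 1 (Birthday law).** *There is a universal function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the following holds. If $(\mathcal P,n)$ has an $(N,\eta)$-certificate, then for every $k$,*

$$\varepsilon(\mathcal P,n,k)\ge1-e^{-k^2/2N}-\omega(\eta).$$

The proof is in Appendix A. Up to $\omega(\eta)$, every generator pays the collision probability of a population of $N$ points. Copying is asymptotically optimal when certificates exist with $N/n\to1$ and $\eta\to0$.

**High-dimensional Targets.** For a family $\mathcal Q$ of coordinate distributions, write $\mathcal Q^{\otimes d}=\{Q_1\otimes\dots\otimes Q_d:Q_l\in\mathcal Q\}$. Call $\mathcal Q$ *non-separated* if it has distinct members at arbitrarily small total variation distance.

**Theorem 2.**

1. *If $\mathcal Q$ is non-separated and $n$ is fixed, then $\Gamma(\mathcal Q^{\otimes d},n)\to0$ as $d\to\infty$.*
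2. *If $\mathcal Q$ is connected in total variation and has more than one member, then $\Gamma(\mathcal Q^{\otimes d},n)\to0$ whenever $d/n\to\infty$.*
3. *If $\mathcal Q=\{\mathcal N(\mu,1):\mu\in\mathbb R\}$ and $n\to\infty$, then $\Gamma(\mathcal Q^{\otimes d},n)\to0$ if and only if $d/n\to\infty$.*

The proof is in Appendix B. Parts 1 and 2 need no smoothness, moment or support assumption. They extend to any larger family. They also extend to data obtained from the coordinates through a known injective measurable decoder, since a generator can be composed with the decoder and its inverse.

**Smooth Targets.** Fix $s,R>0$ and $D\ge1$. Let $\mathcal H_{s,D}$ be the set of densities $p$ on the unit torus $\mathbb T^D$ with $p\ge1/2$ and Hölder norm $\|p-1\|_{C^s}\le R$.

**Theorem 3.** *Let $n\to\infty$ and $k_n=n^{\max\{1/2,\ 4s/(4s+D)\}}$.*

1. *If $s<D/4$, then $\Gamma(\mathcal H_{s,D},n)\to0$.*
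2. *For every $s$, the error $\varepsilon(\mathcal H_{s,D},n,k)$ tends to $0$ if $k/k_n\to0$, and to $1$ if $k/k_n\to\infty$.*

The proof is in Appendix C. Below $s=D/4$, smoothness does not even improve the constant in the birthday law.

**Weak Dependency Is Not Attainable.** Let $\mu$ be a positive density of $(Z_1,\dots,Z_m)$ with respect to a product measure. Its log-coefficient (Dagan et al., 2019) is $\alpha_{\log}=\max_i\sum_{j\ne i}I_{ij}$, where

$$I_{ij}=\frac14\sup\log\frac{\mu(z_i,z_j,z_{-ij})\,\mu(z_i',z_j',z_{-ij})}{\mu(z_i',z_j,z_{-ij})\,\mu(z_i,z_j',z_{-ij})}.$$

The next result allows arbitrary algorithms, including those that coordinate their outputs.

**Theorem 4.** *Let $\mathcal Q$ be non-separated and fix $n$. There is $c>0$ such that the following holds for all large $d$. For every randomized algorithm that maps $n$ data to $m\ge n+1$ data, there is $P\in\mathcal Q^{\otimes d}$ for which the output law has total variation distance at least $1-e^{-cd}$ from:*

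- *every pairwise independent law with all marginals $P$;*
- *every law with all marginals $P$ and $\alpha_{\log}\le cd$.*

The proof is in Appendix D. The number $n+1$ is sharp, since the training set consists of $n$ independent data. Pairwise independence is what vanishing HSIC expresses for universal kernels (Gretton et al., 2005). For these families, neither that ideal nor the condition $\alpha_{\log}<1/2$ can be guaranteed for more than $n$ data with the target marginal.

## 4. Generators That Improve on Copying

### 4.1 Undersmoothed Generation

For $s>D/4$, the rate in Theorem 3 is attained by sampling from a kernel density estimate with bandwidth $n^{-2/(4s+D)}$. This is smaller than the bandwidth $n^{-1/(2s+D)}$ that is optimal for estimation. The random part of the estimation error averages out of each marginal and appears only as dependency between outputs. It therefore costs less than bias. Bounding the batch error by the estimation error would only give batches of order $n^{2s/(2s+D)}$.

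### 4.2 Generation with Finitely Many Coordinate Distributions

Theorem 2 relies on coordinate distributions that are hard to tell apart. Without them, a high dimension is no obstacle.

**Theorem 5.** *Let $\mathcal Q$ be a finite family on a finite alphabet. There is $c>0$ such that, for all large $n$, all $d$ and all $k\le cn$,*

$$\varepsilon(\mathcal Q^{\otimes d},n,k)\le e^{-cn}.$$

*Moreover, an algorithm with coordinated outputs turns $n$ data into at least $e^{cn}$ exactly pairwise independent data with the exact target marginal.*

An infinite family on a finite alphabet is non-separated, by compactness. Theorems 2 and 5 thus give the dichotomy stated in the abstract.

Estimating each coordinate and then sampling would not prove Theorem 5, because estimation errors accumulate with $d$. Algorithm 1 cancels these errors exactly in distribution. It uses an estimator $\hat\imath$ of the coordinate distribution and its confusion matrix $T_{ij}=Q_i^{\otimes n}(\hat\imath=j)$. Appendix E specifies $\hat\imath$, a prime $q$ and a length $L$, and proves the theorem.

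> **Algorithm 1: Error-canceling generator**
>
> **Input:** training data and the coefficients $c_{ij}=(T^{-1})_{ij}$.
>
> **Training.** Independently for each coordinate $l$, compute $i=\hat\imath$ from that coordinate of the data. Choose a table $\tau_l$, which maps $\mathbb F_q^L$ to distributions, from the following alternatives.
>
> 1. For $j\ne i$ with $c_{ij}>0$: with probability $c_{ij}$, set $\tau_l\equiv Q_j$.
> 2. For $j\ne i$ with $c_{ij}<0$: with probability $|c_{ij}|(q^L-1)$, draw a uniform nonzero $A\in\mathbb F_q^L$. Set $\tau_l(z)=Q_j$ if $\langle A,z\rangle=0$, and $\tau_l(z)=(qQ_i-Q_j)/(q-1)$ otherwise.
> 3. With the remaining probability, set $\tau_l\equiv Q_i$.
>
> **Sampling.** For each output, draw a uniform $z\in\mathbb F_q^L$ and sample from $\tau_1(z)\otimes\dots\otimes\tau_d(z)$.

## 5. Conclusion

We studied how diverse faithfully generated data can be. Among generators with independent noise, copying is asymptotically minimax for products over a nontrivial connected coordinate family with $d\gg n$, and for Hölder densities with $s<D/4$. Higher smoothness, a lower Gaussian dimension, or a finite coordinate family on a finite alphabet allows a provable improvement.

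Our criterion is worst-case total variation, so the results do not exclude gains in classification accuracy from diversity penalties. The exact limiting error in the critical cases $d\asymp n$ and $s=D/4$ remains open.

## A. Proof of Theorem 1

We begin with two inequalities for independent draws.

**Lemma 1.** *Let $W:\mathcal X^2\to[0,\infty)$ be bounded, symmetric and measurable. For $Y_1,\dots,Y_k$ i.i.d. from $\nu$, put $H_k(\nu)=\mathbb E\prod_{i<j}W(Y_i,Y_j)$.*

1. *If $H_2(\nu)\le1$ for every $\nu$, then $H_k(\nu)\le1$ for every $k$ and $\nu$.*
2. *Suppose that $W$ is $\{0,1\}$-valued and that no list $y_1,\dots,y_{n+1}$, with repetitions allowed, has $W(y_i,y_j)=1$ for all $i<j$. Then $H_k(\nu)\le1-\beta(n,k)$.*

*Proof.* Let $\nu_M$ be the empirical measure of $M$ draws from $\nu$. Since $W\ge0$, we have $\mathbb EH_k(\nu_M)\ge(1-\beta(M,k))H_k(\nu)$. Letting $M\to\infty$, it suffices to treat measures on a fixed finite set. There, $H_k(x)$ is a homogeneous polynomial of degree $k$ in the mass vector $x$.

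For part 1, we use induction on $k$. Let $x$ maximize $H_k$ on the simplex, and put $x^{(i)}=(W_{ij}x_j)_j$. Then $\partial_iH_k(x)=kH_{k-1}(x^{(i)})$. These derivatives agree on the support of $x$, and by Euler's identity their common value is $kH_k(x)$.

The total masses $m_i=\sum_jW_{ij}x_j$ satisfy $\sum_ix_im_i=H_2(x)\le1$. Hence $m_i\le1$ for some $i$ in the support. Homogeneity and the induction hypothesis give

$$H_k(x)=H_{k-1}(x^{(i)})\le m_i^{k-1}\le1 .$$

For part 2, the hypothesis forces $W_{ii}=0$. Take a maximizer with minimal support. If $W_{ij}=0$ for two distinct points of the support, then $H_k$ is affine in the direction $e_i-e_j$. We could then remove one of the two points without decreasing $H_k$.

The support is therefore a clique and has at most $n$ points. So $H_k(x)$ is the probability that $k$ draws are distinct. By Maclaurin's inequality, this is at most $1-\beta(n,k)$. ∎

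*Proof of Theorem 1.* It suffices to prove $\varepsilon\ge1-e^{-k^2/2N}-o(1)$ along every sequence of certificates with $\eta\to0$. Condition (C2) gives $(1-\eta)^2\le\eta\sqrt N$, so $N\to\infty$.

Passing to a subsequence, assume $k^2/2N\to\lambda\in[0,\infty]$. The case $\lambda=0$ is trivial. The case $\lambda=\infty$ follows from the finite case by monotonicity in $k$. So let $0<\lambda<\infty$, which gives $k\asymp\sqrt N$, and put $\rho=\eta^{1/4}$.

**Step 1: A test that real data pass.** For a batch $y_1,\dots,y_k$, write $K_{ij}=\langle v(y_i),v(y_j)\rangle$ and $\sigma_i=\langle v(y_i),w_\theta\rangle$. Let $A_\theta$ be the set of batches with

$$\sum_{i<j}K_{ij}\le\rho,\qquad\sum_{i<j}K_{ij}^2\le\rho,\qquad\sum_i\sigma_i\ge(1-\rho)k,\qquad\sum_i\sigma_i^2\le\rho N.\tag{1}$$

Fix $\theta$ satisfying (C1) and (C2), and draw the batch from $P_\theta^{\otimes k}$. Put $m=\mathbb E_\theta v$ and $M=\mathbb E_\theta vv^\top$. Since $\|M\|_F^2=\mathbb EK_{12}^2$,

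$$\mathrm{Cov}(K_{12},K_{13})\le m^\top Mm\le(\eta/N)^{3/2}.$$

Thus $\sum_{i<j}K_{ij}$ has mean $O(\eta)$ and variance at most $k^2\eta/N+k^3(\eta/N)^{3/2}=O(\eta)$.

Also $\mathbb E\sum_{i<j}K_{ij}^2=O(\eta)$ and $\mathbb E\sum_i\sigma_i^2=O(\eta N)$. Finally, $\sum_i\sigma_i$ has mean at least $(1-\eta)k$ and variance $O(\eta k^2)$. The Markov and Chebyshev inequalities give $P_\theta^{\otimes k}(A_\theta)=1-o(1)$, uniformly over these $\theta$.

**Step 2: Replacing the parameter by its posterior mean.** Now draw $\theta$ from the prior, and let $Y=(Y_1,\dots,Y_k)$ come from any generator. Given $X$, the batch $Y$ is independent of $\theta$. Put $r_i=\langle v(Y_i),w_\theta-g\rangle$. By (C3),

$$\mathbb E\Big[\sum_ir_i^2\,\Big|\,X,Y\Big]\le k\eta\sqrt N,\qquad\mathbb E\Big[\Big(\sum_ir_i\Big)^2\,\Big|\,X,Y\Big]\le\frac{\eta\sqrt N}{a}\Big|\sum_iv(Y_i)\Big|^2 .$$

The first condition in (1) depends only on $Y$. When it holds, $|\sum_iv(Y_i)|^2\le ak+2\rho=O(a\sqrt N)$, so both expectations are $O(\eta N)$. Define

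$$B=\Big\{|g|^2\le(1+\eta)N,\quad\Big|\sum_ir_i\Big|\le\rho k,\quad\sum_ir_i^2\le\rho N\Big\}.$$

Markov's inequality and (C4) give $\Pr(Y\in A_\theta,\ B^c)=o(1)$.

**Step 3: Repulsion is unlikely.** Put $e=g/\max\{|g|,\sqrt{(1+\eta)N}\}$ and

$$W(y,y')=1-v(y)^\top(I-ee^\top)v(y').$$

We have $0\preceq I-ee^\top\preceq I$ and $|v|\le1$. Hence $W\ge0$, and $H_2(\nu)\le1$ for every $\nu$. Given $X$ and the seed, $W$ is fixed and the outputs are i.i.d. By Lemma 1, the product $F=\prod_{i<j}W(Y_i,Y_j)$ satisfies $\mathbb EF\le1$.

On $\{Y\in A_\theta\}\cap B$, the numbers $t_i=\langle v(Y_i),e\rangle=(\sigma_i-r_i)/\sqrt{(1+\eta)N}$ satisfy

$$\sum_it_i\ge\frac{(1-2\rho)k}{\sqrt{(1+\eta)N}},\qquad\sum_it_i^2\le4\rho .$$

Write $W(Y_i,Y_j)=1+x_{ij}$, where $x_{ij}=t_it_j-K_{ij}$. Then

$$\sum_{i<j}x_{ij}\ge\frac{(1-2\rho)^2k^2}{2(1+\eta)N}-3\rho=\lambda-o(1),\qquad\sum_{i<j}x_{ij}^2\le16\rho^2+2\rho=o(1).$$

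Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $F\ge e^{\lambda-o(1)}$ on this event. Markov's inequality and Step 2 yield $\Pr(Y\in A_\theta)\le e^{-\lambda}+o(1)$.

By Step 1, the prior average of $P_\theta^{\otimes k}(A_\theta)-\Pr(Y\in A_\theta\mid\theta)$ is at least $1-e^{-\lambda}-o(1)$. All error terms are uniform over generators, which proves the theorem. ∎

## B. Proof of Theorem 2

For two distributions $Q_+$ and $Q_-$, put $\bar Q=(Q_++Q_-)/2$ and write $dQ_\pm=(1\pm f)\,d\bar Q$. Then $|f|\le1$ and $\int f\,d\bar Q=0$. Define

$$\Delta=\int f^2\,d\bar Q=\frac12\int\frac{(dQ_+-dQ_-)^2}{dQ_++dQ_-}.$$

This quantity is continuous in total variation, and $\mathrm{TV}^2\le\Delta\le\mathrm{TV}$. We need the following subadditivity property of $\chi^2$-information (compare Abbe and Boix-Adserà, 2020).

**Lemma 2.** *Let $\vartheta$ be a uniform sign, and let $U_1,\dots,U_n$ be i.i.d. from $Q_\vartheta$ given $\vartheta$. Then $\mathbb E\big[\mathbb E[\vartheta\mid U_1,\dots,U_n]^2\big]\le n\Delta$.*

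*Proof.* The function $f$ is the posterior mean of $\vartheta$ from one observation. It therefore suffices to show that $\Delta$ is subadditive for a product of two experiments.

Under $\bar Q_1\otimes\bar Q_2$, the functions $f_1,f_2$ are independent and centered. The joint mixture has density $1+f_1f_2$, and the posterior mean is $(f_1+f_2)/(1+f_1f_2)$. Using $0/0=0$ and $1/(1+x)\ge1-x$,

$$1-\Delta_{12}=\mathbb E\frac{(1-f_1^2)(1-f_2^2)}{1+f_1f_2}\ge(1-\Delta_1)(1-\Delta_2)-\mathbb Ef_1^3\,\mathbb Ef_2^3\ge1-\Delta_1-\Delta_2 .$$

The last step uses $|\mathbb Ef_i^3|\le\Delta_i$. ∎

**The prior.** Take distinct $Q_\pm\in\mathcal Q$. Let $\theta$ be uniform on $\{\pm1\}^d$, with coordinate average $\bar\theta$, and let $P_\theta=\bigotimes_lQ_{\theta_l}$. Define

$$u(y)=\frac{(f(y[1]),\dots,f(y[d]))}{\sqrt{d\Delta}},\qquad w_\theta=\frac{\theta}{\sqrt{d\Delta}},\qquad g=\mathbb E[w_\theta\mid X].$$

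We have $\mathbb E_{Q_\pm}f=\pm\Delta$ and $\mathbb E_{Q_\pm}f^2=\Delta\pm\int f^3d\bar Q\le2\Delta$. Independence of the coordinates gives the following facts.

- **(B1)** $|\mathbb E_\theta u|^2=\Delta$ and $\mathbb E_\theta uu^\top\preceq(\Delta+2/d)I$.
- **(B2)** $\mathbb E_\theta|u|^2\le1+|\bar\theta|$ and $\mathbb E_\theta\langle u,w_\theta\rangle=1$. Both variables have variance at most $2/(d\Delta)$.
- **(B3)** Given $X$, the signs $\theta_l$ are independent, so $\mathrm{Cov}(w_\theta\mid X)\preceq I/(d\Delta)$.
- **(B4)** $\mathbb E|g|^2\le n$ and $\mathrm{Var}|g|^2\le n/(d\Delta)$.

For (B4), note that $d\Delta|g|^2$ is a sum of $d$ independent variables in $[0,1]$. Each has mean at most $n\Delta$, by Lemma 2.

*Proof of parts 1 and 2.* In both cases we can choose the pair so that

$$n\Delta\to0,\qquad d\Delta\to\infty.\tag{2}$$

In part 1, let $\Delta$ tend to zero slowly enough. In part 2, connectedness implies that $\Delta$ takes every small positive value, and we take $\Delta=(nd)^{-1/2}$. Passing to subsequences, we may assume that $n\to\infty$ or that $n$ is constant.

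**Case $n\to\infty$.** Take $v=u/\max\{1,|u|\}$, $a=1$ and $N=n$. Since $\mathbb E_\theta vv^\top\preceq\mathbb E_\theta uu^\top$, both quantities in (C1) are at most $\Delta+2/d=o(1/n)$.

The set $\{|\bar\theta|\le d^{-1/4}\}$ has prior mass tending to one. Uniformly on this set, (B2) shows that $\max\{1,|u|\}\to1$ in probability and $\langle u,w_\theta\rangle\to1$ in $L^2$. Hence $\langle v,w_\theta\rangle\to1$ in $L^2$, which gives (C2).

Conditions (C3) and (C4) follow from (B3) and (B4). We thus have $(n,\eta)$-certificates with $\eta\to0$, and Theorem 1 gives $\Gamma\to0$.

**Case $n$ constant.** Since $\beta(n,n+1)=1$, it suffices to treat each $k$ with $2\le k\le n+1$. Fix $\rho\in(0,1/4)$ so small that

$$(n+1)^2(1-2\rho)^2>(n+\rho)\big(n+1+(n+1)^2\rho\big).\tag{3}$$

Call a pair $(y,y')$ *$\theta$-good* if $\langle u(y),u(y')\rangle\le\rho$ and both points satisfy $|u|^2\le1+\rho$ and $\langle u,w_\theta\rangle\ge1-\rho$. Define *$g$-good* pairs in the same way, with the last condition replaced by $\langle u,g\rangle\ge1-2\rho$.

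By (B1), (B2) and (2), all pairs of a real batch are $\theta$-good with probability $1-o(1)$, averaged over the prior. For a generated point, (B3) gives

$$\Pr\big(|u(Y_i)|^2\le1+\rho,\ \langle u(Y_i),w_\theta-g\rangle>\rho\big)\le\frac{1+\rho}{\rho^2d\Delta}\to0 .$$

Together with (B4), this shows that with probability $1-o(1)$ we have $|g|^2\le n+\rho$ and every $\theta$-good generated pair is $g$-good.

If $|g|^2\le n+\rho$, then no $n+1$ points are pairwise $g$-good. Indeed, the sum $S$ of their feature vectors would satisfy

$$\langle S,g\rangle\ge(n+1)(1-2\rho),\qquad|S|^2\le n+1+(n+1)^2\rho,\tag{4}$$

which contradicts (3) by the Cauchy–Schwarz inequality.

Condition on $X$ and the seed, and apply part 2 of Lemma 1 to the indicator of $g$-good pairs. All generated pairs are then $\theta$-good with probability at most $1-\beta(n,k)+o(1)$. Hence $\varepsilon\ge\beta(n,k)-o(1)$. ∎

*Proof of part 3.* Sufficiency follows from part 2. For necessity, suppose that $d\le Cn$ along a subsequence. Let $k=\lceil\sqrt n\rceil$ and $n'=\lceil(1+c)n\rceil$, where $c>0$ is small.

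Draw standard Gaussian vectors $G_1,\dots,G_{n'}$, and let $\nu$ be uniform on the points $\bar X+G_i-\bar G$. Put $\beta'=\beta(n',k)$. With probability $1-\beta'$, the batch uses distinct indices.

Conditionally on this event, each coordinate of the batch is Gaussian with the correct mean and covariance $I+(1/n-1/n')\mathbf 1\mathbf 1^\top$. Let $\Lambda$ be the density of this conditional law with respect to $P^{\otimes k}$, and put $\delta=k(1/n-1/n')$. Then

$$\mathbb E(\Lambda-1)^2=(1-\delta^2)^{-d/2}-1\le e^{Cc^2/2}-1+o(1).$$

Using $(x-t)_+\le x^2/(4t)$, the error of the generator is at most

$$1-\mathbb E\min\{1,(1-\beta')\Lambda\}=\beta'+\mathbb E\big((1-\beta')(\Lambda-1)-\beta'\big)_+\le\beta'+\frac{\mathbb E(\Lambda-1)^2}{4\beta'}.$$

Its upper limit is at most $1-e^{-1/(2+2c)}+O(c^2)$. For small $c$, this is strictly below $\lim\beta(n,k)=1-e^{-1/2}$. ∎

## C. Proof of Theorem 3

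**A certificate.** Choose a smooth function $\psi$, compactly supported in $(0,1)^D$, with $|\psi|\le1$, $\int\psi=0$ and $\int\psi^2=\gamma>0$. The value $\gamma$ can be arbitrarily close to one.

Split the torus into $d=J^D$ equal cubes, and let $\psi_l$ be $\psi$ rescaled to cube $l$. For a small constant $c_\psi>0$, put $b=c_\psi J^{-s}$. Then all the densities

$$p_\theta=1+b\sum_l\theta_l\psi_l,\qquad\theta\in\{\pm1\}^d,$$

belong to $\mathcal H_{s,D}$. Take the uniform prior and, for $0<a\le1$, set

$$v=\sqrt a\,(\psi_1,\dots,\psi_d),\qquad w_\theta=\frac{\theta}{\sqrt a\,b\gamma},\qquad N=\frac{n}{a\gamma}.$$

Every cube has probability $1/d$, and $\mathbb E_\theta\psi_l=b\gamma\theta_l/d$. Therefore

$$|\mathbb E_\theta v|^2=\frac{ab^2\gamma^2}{d},\quad\mathbb E_\theta\langle v(Z),v(Z')\rangle^2\le\frac{a^2}{d},\quad\mathbb E_\theta\langle v,w_\theta\rangle=1,\quad\langle v,w_\theta\rangle^2\le\frac1{b^2\gamma^2}.$$

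The likelihood factorizes over the cubes, so $\mathrm{Cov}(w_\theta\mid X)\preceq I/(ab^2\gamma^2)$.

The numbers $n_l$ of training data in the cubes are independent of $\theta$. Given these numbers, the variables $\mathbb E[\theta_l\mid X]^2\in[0,1]$ are independent. By Lemma 2 with $f=b\psi$, their means are at most $n_lb^2\gamma$. Their sum thus has conditional mean and variance at most $nb^2\gamma$, and

$$\Pr\big(|g|^2>(1+\eta)N\big)\le\frac1{\eta^2nb^2\gamma}.$$

Consequently, we have an $(N,\eta)$-certificate whenever $an\ge1$ and

$$\max\Big\{\frac{nb^2}{d},\ \frac{na}{\gamma d},\ \frac1{b^2\gamma^2\sqrt N},\ \frac1{\eta^2nb^2\gamma}\Big\}\le\eta.\tag{5}$$

**The case $s<D/4$.** Choose $\delta>0$ with $2s(1+\delta)/D<1/2$. Take $a=1$ and $d\asymp n^{1+\delta}$. Then $n/d\to0$ and $b^2\sqrt n\to\infty$, so (5) holds with $\eta\to0$. Theorem 1 gives

$$\varepsilon\ge1-e^{-\gamma k^2/2n}-o(1),$$

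uniformly in $k$. Letting $\gamma\uparrow1$ proves part 1. It also proves part 2 for these values of $s$.

**The lower bound for $s\ge D/4$.** Fix $\psi$ and $\eta$. Take $J=\lfloor n^{2/(4s+D)}\rfloor$, so that $d\le n$. Take $a=\delta d/n$ for a constant $\delta\in(0,1)$. Then

$$b^2\asymp1/k_n,\qquad nb^2\asymp\sqrt d\to\infty,\qquad N\asymp k_n^2/\delta,\qquad an\to\infty.$$

The first and last terms in (5) tend to zero. The middle terms are $O(\delta)$ and $O(\sqrt\delta)$. So (5) holds for a small fixed $\delta$ and all large $n$. If $k/k_n\to\infty$, Theorem 1 gives $\liminf\varepsilon\ge1-\omega(\eta)$, and we let $\eta\to0$.

**The upper bound.** Copying handles $s=D/4$, so let $s>D/4$ and $k=o(k_n)$. Choose a compactly supported Lipschitz kernel $\kappa$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $h=n^{-2/(4s+D)}$ and $\kappa_h=h^{-D}\kappa(\cdot/h)$. Define

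$$\hat p=\frac1n\sum_i\kappa_h(\cdot-X_i),\qquad\bar p=\mathbb E\hat p,\qquad\xi=\hat p-\bar p .$$

The generator samples from $\hat p$ if $\hat p\ge0$, and from the uniform distribution otherwise. All estimates below are uniform in $p\in\mathcal H_{s,D}$.

Taylor's theorem gives $\|\bar p-p\|_\infty\le Ch^s$. Thus $\bar p\ge1/4$ for large $n$. Since $h^{2s}=1/k_n$, subadditivity of the squared Hellinger distance gives

$$\mathrm{TV}(\bar p^{\otimes k},p^{\otimes k})\le C\sqrt{k/k_n}\to0.\tag{6}$$

Fix $M>1$, and let $G$ be the event that $\|\xi\|_\infty\le1/4$ and $\|\xi\|_2^2\le M/(nh^D)$. On $G$ we have $\hat p\ge0$.

Bernstein's inequality gives $\Pr(|\xi(y)|>1/8)\le2e^{-cnh^D}$, where $nh^D$ is a positive power of $n$. Since $\xi$ is $Ch^{-D-1}$-Lipschitz, a union bound over a grid of polynomial size controls $\|\xi\|_\infty$. Also $\mathbb E\|\xi\|_2^2\le C/(nh^D)$. Hence $\Pr(G^c)\le C/M+o(1)$.

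Let $\pi=\mathbb E[\mathbf 1_G\,\hat p^{\otimes k}]$, and let primes denote an independent training set. Since $\int\xi=0$,

$$\int\frac{\pi^2}{\bar p^{\otimes k}}=\mathbb E\Big[\mathbf 1_G\mathbf 1_{G'}\Big(1+\int\frac{\xi\xi'}{\bar p}\Big)^k\Big]\le\mathbb E\Big[\mathbf 1_{G'}\exp\Big(k\int\frac{\xi\xi'}{\bar p}\Big)\Big].$$

Given $\xi'$, the inner integral equals $n^{-1}\sum_i(\phi(X_i)-\mathbb E\phi(X_1))$, where

$$\phi(x)=\int\kappa_h(y-x)\,\frac{\xi'(y)}{\bar p(y)}\,dy .$$

On $G'$, Young's inequality gives $\|\phi\|_\infty\le C$ and $\mathrm{Var}\,\phi(X_1)\le CM/(nh^D)$.

A centered variable $V$ bounded by a constant satisfies $\mathbb Ee^{tV}\le e^{Ct^2\mathrm{Var}V}$ for $|t|\le1$. We apply this with $t=k/n$ and use $n^2h^D=k_n^2$. This gives $\int\pi^2/\bar p^{\otimes k}\le e^{CMk^2/k_n^2}=1+o(1)$. Since $\int\pi=\Pr(G)$, the Cauchy–Schwarz inequality yields

$$\|\pi-\bar p^{\otimes k}\|_1^2\le\int\frac{\pi^2}{\bar p^{\otimes k}}-2\Pr(G)+1\le2\Pr(G^c)+o(1).$$

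The output law differs from $\pi$ by a measure of mass $\Pr(G^c)$. Combining this with (6), and letting $n\to\infty$ and then $M\to\infty$, shows that $\varepsilon\to0$. ∎

## D. Proof of Theorem 4

We first compare a weakly dependent pair with an independent one. Suppose that $\mu$ has all marginals $P$ and $\alpha_{\log}\le\alpha$. Changing the conditioning coordinates one at a time gives

$$\mu(z_i\mid z_{-i})\,\mu(z_i'\mid z_{-i}')\le e^{4\alpha}\,\mu(z_i\mid z_{-i}')\,\mu(z_i'\mid z_{-i}).$$

Integrate over $z_i'$ and then average over $z_{-i}'$. This shows that every conditional law of $Z_i$ is at most $e^{4\alpha}P$. Hence every pair marginal is at most $e^{4\alpha}P^{\otimes2}$. A pairwise independent law satisfies the latter bound with $\alpha=0$.

Now use the notation of Appendix B. Fix $\rho$ as in (3), and fix a pair in $\mathcal Q$ with $0<\Delta\le\rho/2$. Call $\theta$ *balanced* if $|\bar\theta|\le\rho/2$. For large $d$, the balanced vectors have prior mass at least $1/2$.

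Each statistic below is a sum of $d$ independent terms bounded by $2/(d\Delta)$. For the third, this holds conditionally on $X$ and $Y$. By Hoeffding's inequality, there is $c'>0$ such that each of the following events has probability at most $e^{-c'd}$ for large $d$:

- For a fixed balanced $\theta$, a pair drawn from $P_\theta^{\otimes2}$ is not $\theta$-good.
- $|g|^2>n+\rho$.
- For a fixed $i$, $\langle u(Y_i),w_\theta-g\rangle>\rho$.

Let $E_\theta$ be the event that the first $n+1$ points are pairwise $\theta$-good. By (3) and (4), the output of any algorithm lies in $E_\theta$ with probability at most $(n+2)e^{-c'd}$, averaged over the prior. For some balanced $\theta$, this probability is therefore at most $2(n+2)e^{-c'd}$.

For the same $\theta$ and $P=P_\theta$, every law in the statement gives $E_\theta$ probability at least $1-\binom{n+1}2e^{(4c-c')d}$. Taking $c=c'/6$ completes the proof. ∎

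## E. Proof of Theorem 5

**Parameters.** Enlarge $\mathcal Q=\{Q_i\}$ so that it contains all point masses. Write $j\preceq i$ if $\mathrm{supp}\,Q_j\subseteq\mathrm{supp}\,Q_i$. Choose a prime $q$ such that every positive probability in the family is at least $1/q$. Then $(qQ_i-Q_j)/(q-1)$ is a distribution whenever $j\preceq i$.

Fix $\delta>0$ below half the smallest total variation distance between distinct members. The estimator $\hat\imath$ returns $j$ if the empirical distribution is within $\delta$ of $Q_j$ and has the same support as $Q_j$. If there is no such $j$, it returns the index of the point mass at the first observation.

By construction, $T_{ij}=0$ unless $j\preceq i$. By Hoeffding's inequality, there is $c_0>0$ such that $1-T_{ii}\le e^{-c_0n}$ for large $n$.

The series $T^{-1}=\sum_{m\ge0}(I-T)^m$ therefore converges. Since $\preceq$ is transitive,

$$c_{ij}=0\ \text{ unless }j\preceq i,\qquad\sum_jc_{ij}=1,\qquad\sum_{j\ne i}|c_{ij}|\le4e^{-c_0n}.$$

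Take $L=\lfloor\log_q(e^{c_0n}/4)\rfloor$. The probabilities in the first two alternatives of Algorithm 1 then sum to at most one, so the algorithm is well defined.

**Exactness.** Fix linearly independent vectors $z_1,\dots,z_k\in\mathbb F_q^L$, and consider one coordinate.

Suppose first that $A$ in the second alternative were uniform on all of $\mathbb F_q^L$. The values $\langle A,z_t\rangle$ would be independent and uniform, so the $k$ outputs would have law $Q_i^{\otimes k}$. For $A=0$, they have law $Q_j^{\otimes k}$. A uniform nonzero $A$ therefore gives the law

$$Q_i^{\otimes k}+\frac{Q_i^{\otimes k}-Q_j^{\otimes k}}{q^L-1}.$$

Averaging over the alternatives, the law of the outputs given $\hat\imath=i$ is

$$Q_i^{\otimes k}+\sum_{j\ne i}c_{ij}\big(Q_j^{\otimes k}-Q_i^{\otimes k}\big)=\sum_jc_{ij}Q_j^{\otimes k}.$$

If the true coordinate distribution is $Q_r$, the unconditional law is $\sum_{i,j}T_{ri}c_{ij}Q_j^{\otimes k}=Q_r^{\otimes k}$. Given $z_1,\dots,z_k$, the coordinates are independent. The whole batch thus has law exactly $P^{\otimes k}$, for every $d$.

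**Conclusion.** Independent uniform vectors $z_1,\dots,z_k$ are linearly dependent with probability at most $q^{k-L}$. For $k\le L/2$, the error is therefore at most $q^{-L/2}$, which proves the first claim.

For the second claim, produce one output for a fixed nonzero vector on each line through the origin of $\mathbb F_q^L$. Any two of these $(q^L-1)/(q-1)$ vectors are linearly independent. Every pair of outputs therefore has law exactly $P^{\otimes2}$. ∎
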